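# Displacement convexity on networks with mass storage on nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study internal energies along geodesics of transport distances on metric graphs whose nodes can store mass. Two such distances have been proposed, charging either the net flux into a node or the flux from each edge separately. We show that the second one, with exponent $p=2$, removes the known obstruction to displacement semiconvexity at junctions. Every convex internal energy with bounded derivative is semiconvex along every geodesic, and we find the optimal constant, which depends only on the degrees and volumes of the nodes. A density bound extends the result to polytropic gases. Finally, explicit geodesics show that semiconvexity fails for the net flux, for $p\neq2$, and for the logarithmic entropy.

## 1 Introduction

Optimal transport provides both a distance between mass distributions and a way of interpolating between them. In the dynamic formulation of Benamou and Brenier [3], the interpolation is the solution of the continuity equation with least kinetic energy. McCann [13] discovered that the internal energy of a gas is convex along these curves. This *displacement convexity*, or its weaker form with a quadratic error, underlies much of the theory of Wasserstein gradient flows [1]. On manifolds, it characterizes lower bounds on the Ricci curvature [15].

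On a pipe network with Kirchhoff coupling the property is lost, because two streams that merge at a junction double their density within an arbitrarily short distance. Erbar, Forkert, Maas and Mugnolo [6, Section 4] showed that the entropy is not semiconvex along Wasserstein geodesics, and Baudoin and Kelleher [2, Section 5.4] ruled out curvature bounds at nodes of degree at least three. Weaker substitutes were obtained by Krautz [10].

A different coupling places a reservoir at every node. It goes back to the bulk–interface distance of Monsaingeon [14] and was adapted to networks in [5, 7]. Let $\gamma_v$ be the mass stored at a node $v$, and let $J^e_v$ be the flux that it receives from an adjacent edge $e$. Burger, Fazeny, Mordant and Pietschmann [4, Section 2.3] present two ways of charging this exchange, namely

$$
\frac{\big|\sum_{e}J^e_v\big|^p}{\gamma_v^{p-1}}\qquad\text{and}\qquad \sum_{e}\frac{|J^e_v|^p}{\gamma_v^{p-1}} .
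$$

The first gives the distance $W_{\mathsf V,p}$ of [5, 7]. The second gives a distance $\overline W_{\mathsf V,p}$ built on the continuity equation of [9].

It is natural to ask whether storage repairs displacement convexity, and whether the choice between the two costs matters for this. To our knowledge, neither question has been considered. The closest positive results concern the Hellinger–Kantorovich distance [12], where mass is created and destroyed throughout a Euclidean domain.

We find that the choice is decisive. Let $\mathcal E_U$ be the internal energy with convex density $U$, and let $d_v$ and $\omega_v$ be the degree and the storage volume of $v$. Theorem 1 states that every $\overline W_{\mathsf V,2}$-geodesic satisfies

$$
\frac{d^2}{dt^2}\mathcal E_U(\mu_t)\ \ge\ -\frac12\max_{v}\,(d_v+\omega_v^2)\,\big(U'(\infty)-U'(0)\big)\,\overline W_{\mathsf V,2}(\mu_0,\mu_1)^2 .
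$$

No regularity of the endpoints is needed, and the geometric factor is optimal on every network. Theorem 2 covers the polytropic energies $U(z)=z^\kappa$, $\kappa>1$, between states of bounded density. By Theorems 3 and 4, if some node has degree at least three, then $\overline W_{\mathsf V,2}$ is the only one of the distances $W_{\mathsf V,p}$, $\overline W_{\mathsf V,p}$ with $p>1$ for which this holds.

The reason is that the energy of a pipe can lose convexity only through the time derivatives of its boundary fluxes. When each flux has its own cost, these derivatives are controlled by the optimality conditions. After fixing the setting in Section 2, we make this precise in Section 3, allowing for atoms, vacuum and empty reservoirs. Section 4 contains the examples.

## 2 Transport distances with node storage

### 2.1 Metric graphs and the continuity equation

Let $(\mathsf V,\mathsf E)$ be a finite connected graph with at least one edge and no loops. Each edge $e$ is identified with an interval $[0,\ell^e]$. We write $\mathsf E(v)$ for the set of edges at $v$ and put $d_v=|\mathsf E(v)|$. A *state* $\mu=(\gamma,\rho)$ consists of numbers $\gamma_v\ge0$ and nonnegative measures $\rho^e$ on $[0,\ell^e]$, with total mass one.

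**Definition 1 (Continuity equation [4, 9]).** A narrowly continuous curve of states $(\mu_t)_{t\in[0,1]}$, with time-integrable signed measures $j^e_t$ and functions $J^e_v\in L^1(0,1)$, solves the continuity equation if

$$
\dot\gamma_v=\sum_{e\in\mathsf E(v)}J^e_v,\qquad \frac{d}{dt}\int\varphi\,d\rho^e_t=\int\varphi'\,dj^e_t-\sum_{v\in e}\varphi(v)J^e_v \tag{1}
$$

in the sense of distributions, for all $\varphi\in C^1([0,\ell^e])$.

### 2.2 Action functionals and geodesics

For $p>1$, let $\mathcal K_p(t)=\sum_e\int|dj^e_t/d\rho^e_t|^p\,d\rho^e_t$, with value $+\infty$ unless $j^e_t\ll\rho^e_t$ for all $e$. The two distances are

$$
W_{\mathsf V,p}^p=\min\int_0^1\Big(\mathcal K_p+\sum_v\frac{|\dot\gamma_v|^p}{\gamma_v^{p-1}}\Big)dt,\qquad
\overline W_{\mathsf V,p}^{\,p}=\min\int_0^1\Big(\mathcal K_p+\sum_v\sum_{e\in\mathsf E(v)}\frac{|J^e_v|^p}{\gamma_v^{p-1}}\Big)dt .
$$

The minima run over solutions of (1) with given endpoints, and we use $0/0=0$ and $c/0=\infty$ for $c>0$. Minimizers are called *geodesics*.

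As in [5], both distances have finite diameter. Indeed, any state can be moved into a fixed reservoir in a bounded number of steps of bounded action. Each step either sweeps an edge to one of its ends, or exchanges an atom there with the reservoir while $\gamma_v^{1/p}$ varies affinely. Geodesics exist by the direct method. Along a geodesic the integrand of the action is a.e. constant, since otherwise a reparametrization would lower the action.

### 2.3 Internal energies

Fix volumes $\omega_v>0$. Let $U:[0,\infty)\to\mathbb R$ be continuous and convex with $U(0)=0$, and let $U'$ be its right derivative. We set

$$
\mathcal E_U(\mu)=\sum_e\Big(\int_0^{\ell^e}U(\rho^e_{\rm ac})\,dx+U'(\infty)\,\rho^e_{\rm sing}([0,\ell^e])\Big)+\sum_v\omega_v\,U\Big(\frac{\gamma_v}{\omega_v}\Big).
$$

Adding a linear function to $U$ changes $\mathcal E_U$ by a constant.

**Definition 2 (Semiconvexity).** The energy is *$\Lambda$-semiconvex* along a geodesic of length $W$ if $t\mapsto\mathcal E_U(\mu_t)+\frac\Lambda2W^2t^2$ is convex on $[0,1]$. It is *semiconvex on bounded densities* if, for every $M$, one $\Lambda$ works for all geodesics whose endpoints have edge densities at most $M$.

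## 3 Semiconvexity for separately charged fluxes

In this section we fix a $\overline W_{\mathsf V,2}$-geodesic of length $W$. Put $a^e_v=J^e_v/\gamma_v$ where $\gamma_v>0$ and $a^e_v=0$ elsewhere, and let $a_v=(a^e_v)_{e\in\mathsf E(v)}$. Since the speed is constant, for a.e. $t$ we have

$$
\sum_v\gamma_v|a_v|^2\le W^2,\qquad\text{hence}\qquad |J^e_v|\le W\sqrt{\gamma_v}\le W. \tag{2}
$$

### 3.1 Mass coordinates on a pipe

Fix an edge $e=[0,\ell]$ with tail $v$ at $0$ and head $v'$ at $\ell$. Write $\rho,j,\gamma,J$ for $\rho^e,j^e,\gamma_v,J^e_v$, and $a=(a_f)_{f\in\mathsf E(v)}$ for $a_v$. The problem is invariant under reversal of time and of the edge. It therefore suffices to study mass that leaves through the tail.

Define the Lipschitz functions

$$
\alpha(t)=\int_0^tJ,\qquad \beta(t)=\rho_0([0,\ell])-\int_0^tJ^e_{v'},
$$

so that $\beta-\alpha$ is the mass of the edge. Choose $R>\|\alpha\|_\infty+\|\beta\|_\infty$. Let $X(t,\cdot):(-R,R)\to[0,\ell]$ be the nondecreasing right-continuous map that pushes Lebesgue measure to

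$$
\hat\rho_t=(R+\alpha(t))\,\delta_0+\rho_t+(R-\beta(t))\,\delta_\ell .
$$

We regard $X(t,m)$ as the position of the particle with label $m$. The measure $\rho_t$ is the image of Lebesgue measure on $(\alpha(t),\beta(t))$, and

$$
X(t,m)=0\ \text{ for }m<\alpha(t),\qquad X(t,m)=\ell\ \text{ for }m>\beta(t). \tag{3}
$$

If $\alpha$ is changed to $\tilde\alpha$, the action at $v$ becomes

$$
N(\tilde\alpha)=\int_0^1\frac{\dot{\tilde\alpha}^2+\sum_{f\in\mathsf E(v)\setminus\{e\}}|J^f_v|^2}{\gamma+\tilde\alpha-\alpha}\,dt .
$$

**Lemma 1 (Comparison).** *We have $X\in H^1(0,1;L^2(-R,R))$. Let $\tilde\alpha$ be Lipschitz with $-R<\tilde\alpha\le\beta$ and $\gamma+\tilde\alpha-\alpha\ge0$. Let $\tilde X\in H^1(0,1;L^2)$ take values in $[0,\ell]$ and satisfy (3) a.e. with $\tilde\alpha$ in place of $\alpha$. If $(\tilde\alpha,\tilde X)=(\alpha,X)$ at $t=0,1$, then*

$$
\iint|\partial_tX|^2\,dm\,dt+N(\alpha)\le\iint|\partial_t\tilde X|^2\,dm\,dt+N(\tilde\alpha).
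$$

*Proof.* By (1), the pair $(\hat\rho,j)$ solves the continuity equation on $\mathbb R$. A solution of finite action is absolutely continuous in the quadratic Wasserstein distance, with speed at most the $L^2$-norm of its velocity field [1, Theorem 8.3.1]. On the line, this distance is the $L^2$-distance of quantile functions. Hence $X\in H^1(0,1;L^2)$. As $\hat\rho\ge\rho$, the integral $\iint|\partial_tX|^2$ is at most the action on $e$.

Now let $\tilde\rho_t$ and $\tilde j_t$ be the images under $\tilde X(t,\cdot)$ of $dm$ and $\partial_t\tilde X\,dm$ on $(\tilde\alpha(t),\beta(t))$. Differentiating $\int_{-R}^R\varphi(\tilde X)\,dm$ shows that they satisfy (1) with tail flux $\dot{\tilde\alpha}$. By Jensen's inequality, their action is at most $\iint|\partial_t\tilde X|^2$. The claim follows from minimality. ∎

A *visit* of the label $m$ is a connected component of $\{t\in[0,1]:\alpha(t)<m<\beta(t)\}$. A *window* is an interval $I=[t_-,t_+]\subset[0,1]$ with $\max_I\alpha<\min_I\beta$. Every time at which the edge is nonempty has a relative neighbourhood that is a window.

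**Lemma 2 (Trajectories).**

1. *For every $m$, the function $X(\cdot,m)$ is affine on each visit. For a.e. $m$, the derivative $w=\partial_mX\ge0$ exists throughout each visit and is affine in $t$ there.*
2. *For a.e. $m$, there is no time with $\alpha=m=\beta$. Moreover, $X(\cdot,m)$ tends to $0$ at an endpoint of a visit where $\alpha=m$, and to $\ell$ at one where $\beta=m$.*
3. *On a window, $\alpha$ is first nondecreasing and then nonincreasing. Either phase may be absent.*

*Proof.* For a.e. $m$, the function $X(\cdot,m)$ has a representative $Y_m\in H^1(0,1)$. For each fixed $t$, we have $Y_m(t)=X(t,m)$ for a.e. $m$. Replacing $Y_m$ by its affine interpolant on every visit gives a competitor in Lemma 1 with $\tilde\alpha=\alpha$. By strict convexity, $Y_m$ is affine on visits for a.e. $m$.

A compact part of a visit of $m$ lies in a visit of every nearby label. Right-continuity therefore extends the affinity to $X(\cdot,m)$ for all $m$. For the same reason, $w$ exists and is affine on the visits of every $m$ at which all the monotone functions $X(q,\cdot)$, with $q$ rational, are differentiable. This proves 1.

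Next, discard the countably many local extreme values of $\alpha$ and $\beta$. For the remaining labels, a time with $\alpha=m$ is a limit of times with $\alpha>m$, so $Y_m=0$ there. Likewise $Y_m=\ell$ where $\beta=m$. This proves 2.

If 3 fails, the window contains times $t_1<t_2$ with $\alpha(t_1)=\alpha(t_2)=m_0$ and $\alpha<m_0$ between them. By 1 and 2, we have $X=0$ a.e. on $(t_1,t_2)\times(-R,m_0)$. We may thus replace $\alpha$ by $m_0$ on this interval and keep $X$. This strictly decreases $N$, contradicting Lemma 1. ∎

Suppose that $\alpha$ is nondecreasing on a window $[t_-,t_+]$, and let $\tau(m)$ be the first time in it at which $\alpha=m$. By Lemma 2, for a.e. $m\in(\alpha(t_-),\alpha(t_+))$ the trajectory in this window is

$$
X(t,m)=X(t_-,m)\,\frac{(\tau(m)-t)_+}{\tau(m)-t_-}. \tag{4}
$$

Its action is $X(t_-,m)^2/(\tau(m)-t_-)$.

Let $\tilde\alpha$ be as in Lemma 1, nondecreasing on the window and equal to $\alpha$ outside $(t_-,t_+)$. Define $\tilde X$ by (4) with the hitting times of $\tilde\alpha$, and put $\tilde X=X$ elsewhere. Lemma 1 and Fubini's theorem give

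$$
N(\alpha)\le N(\tilde\alpha)+\int_{t_-}^{t_+}\int_{\alpha(t)}^{\tilde\alpha(t)}\frac{X(t_-,m)^2}{(t-t_-)^2}\,dm\,dt. \tag{5}
$$

### 3.2 Properties of the node fluxes

For Lipschitz $\zeta$ with compact support in $\{\gamma>0\}\cap(0,1)$, we have

$$
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}N(\alpha+\varepsilon\zeta)=\int\big(2a_e\dot\zeta-|a|^2\zeta\big)\,dt. \tag{6}
$$

We write $\mathrm D$ for the distributional time derivative and set

$$
Q=\gamma\Big(a_e\sum_{f\in\mathsf E(v)}a_f-\frac12|a|^2\Big).
$$

This function is bounded by (2).

**Lemma 3.** *We have $\mathrm DJ\ge Q$ on $(0,1)$. In particular, $J$ has bounded variation. It is continuous on $\{t\in(0,1):\alpha(t)<\beta(t)\}$.*

*Proof.* Lowering $\alpha$ only weakens (3). For $\zeta\ge0$ as in (6) and small $\varepsilon>0$, we can therefore use $(\alpha-\varepsilon\zeta,X)$ in Lemma 1. This gives $2\,\mathrm Da_e\ge-|a|^2$ on $\{\gamma>0\}$. Since $J=\gamma a_e$ and $\dot\gamma=\gamma\sum_fa_f$, it follows that $\mathrm DJ\ge Q$ there.

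By (2), $J$ tends to zero at those endpoints of the components of $\{\gamma>0\}$ that lie in $(0,1)$. Also $J=Q=0$ a.e. on $\{\gamma=0\}$. Integrating by parts on each component and summing gives the inequality on $(0,1)$.

Thus $J$ can only jump upwards. Suppose that it jumps at an interior point $t_0$ of a window, so that $\gamma(t_0)>0$. After reversing time if necessary, we have $J(t_0+)>0$. By Lemma 2, $\alpha$ is then nondecreasing on $[t_-,t_0+\delta]$ for small $\delta$. The same holds for $\alpha+\varepsilon\zeta$ with $\zeta=(1-|t-t_0|/\delta)_+$ and small $\varepsilon>0$. From (5) and (6),

$$
0\le\int\Big(2a_e\dot\zeta-|a|^2\zeta+\frac{\ell^2\zeta}{(t-t_-)^2}\Big)dt .
$$

As $\delta\to0$, the right-hand side tends to $2(a_e(t_0-)-a_e(t_0+))<0$, a contradiction. ∎

Consequently, the set

$$
S=\{t\in(0,1):\alpha(t)<\beta(t),\ J(t)\ne0\}
$$

is open. At a time $t\in S$, the label $\alpha(t)$ leaves or enters the edge. Let $s(t)$ be its speed during the corresponding visit, and call $r(t)=|J(t)|/s(t)\in(0,\infty]$ the *boundary density*. In any window, (4) gives

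$$
s(t)=\frac{X(t_-,\alpha(t))}{t-t_-}\qquad\text{for a.e. }t\text{ with }J(t)>0. \tag{7}
$$

When working in a window, we always use this representative of $s$.

**Lemma 4.** *The flux $J$ is locally Lipschitz on $S$, and*

$$
\dot J=Q+\tfrac12\gamma s^2\qquad\text{a.e. on }S. \tag{8}
$$

*For a.e. $m$, if a visit has a right endpoint $\tau$ with $\alpha(\tau)=m$, then $\tau\in S$, $J(\tau)>0$, and on this visit*

$$
w(t,m)=\frac{s(\tau)+(\tau-t)\,\dot s(\tau)}{J(\tau)}. \tag{9}
$$

*Proof.* Near a point of $S$ with $J>0$, small smooth variations of either sign keep $\alpha$ increasing. Moreover, $\alpha(t)$ is a continuity point of $X(t_-,\cdot)$ for all but countably many such $t$. Hence (5)–(7) give $2\,\mathrm Da_e=s^2-|a|^2$. The right-hand side is locally bounded, and (8) follows. The case $J<0$ is obtained by time reversal.

For the second claim, Lemma 2 lets us assume that $\tau<1$ and $\alpha(\tau)<\beta(\tau)$. On the set of such times $\alpha$ is $C^1$, so its critical values form a null set. Thus $J(\tau)>0$ for a.e. $m$. In a window around $\tau$, formula (4) reads $X(t,m)=s(\tau(m))(\tau(m)-t)$ for $t<\tau(m)$, and $\tau'(m)=1/J(\tau)$. By (7), $s$ is differentiable a.e., and $\alpha$ maps null sets to null sets. Differentiation in $m$ gives (9) near $\tau$, and hence on the whole visit. Countably many windows suffice for this argument. ∎

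### 3.3 Main results

We begin with the energy of one pipe. Let $S^e_v,s^e_v,r^e_v,Q^e_v$ denote the above quantities at the end $v$ of the edge $e$.

**Proposition 1.** *Let $U$ be smooth and convex, zero near $0$ and affine near $\infty$. Let $G(t)$ be the contribution of the edge $e$ to $\mathcal E_U(\mu_t)$. Then $G$ is continuous on $[0,1]$, and*

$$
\mathrm D^2G\ \ge\ -\sum_{v\in e}\mathbf 1_{S^e_v}\,U'(r^e_v)\,\dot J^e_v\qquad\text{on }(0,1). \tag{10}
$$

*Proof.* Following McCann [13], put $F(w)=wU(1/w)$ and $F(0)=U'(\infty)$. This function is smooth, convex, nonnegative and nonincreasing, with bounded derivative. The labels with $w>0$ carry the absolutely continuous part of $\rho_t$, with density $1/w$. Those with $w=0$ carry the singular part. Therefore

$$
G(t)=\int_{\alpha(t)}^{\beta(t)}F(w(t,m))\,dm,
$$

and continuity follows from Lemma 2 and dominated convergence.

*Step 1: windows.* Let $\zeta\ge0$ be smooth and supported in the interior of a window. Labels that stay in the edge throughout the window contribute convex functions to $G$. By Lemma 2, all other contributions come from visits that are in progress at $t_-$ and end inside the window, or from their time reversals. By symmetry, we only treat those that end at the tail.

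For such a visit, two integrations by parts and the convexity of $F$ give

$$
\int_{t_-}^{\tau}F(w)\,\ddot\zeta\,dt\ \ge\ \big[F(w)\,\dot\zeta-F'(w)\,\partial_tw\,\zeta\big]_{t=\tau}.
$$

Let $\Phi(J,s)=JF(s/J)$ for $J>0$ and $s\ge0$. Its partial derivatives

$$
\Phi_J=U'(J/s),\qquad \Phi_s=F'(s/J)\le0
$$

are bounded, and $0\le\Phi\le U'(\infty)J$. We insert (9) and integrate over the labels, using $dm=J\,d\tau$. The contribution of these visits to $\int G\ddot\zeta$ is then at least

$$
\int_{\{J>0\}}\big(\Phi\,\dot\zeta+\Phi_s\,\dot s\,\zeta\big)\,dt. \tag{11}
$$

Here $\dot s$ and $\dot J$ are integrable on $\{J>0\}\cap\operatorname{spt}\zeta$, by (7) and Lemma 3.

On a component of $\{J>0\}$, the flux is locally Lipschitz and $(t-t_-)s(t)$ is nondecreasing. Since $\Phi_s\le0$, the function $t\mapsto\Phi(J,s)$ is locally the sum of a Lipschitz function and a nonincreasing function. The singular part of its derivative is thus nonpositive, so that

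$$
\mathrm D\Phi\le\Phi_J\dot J+\Phi_s\dot s .
$$

The product $\Phi\zeta$ tends to zero at both ends of the component, because $J$ is continuous. Integrating by parts and summing over components, we bound (11) from below by $-\int_{\{J>0\}}U'(r)\dot J\zeta\,dt$. Since $\dot J$ is unchanged by time reversal, the four kinds of visits together give (10) on $\{\alpha<\beta\}$.

*Step 2: times when the edge is empty.* The right-hand side of (10) is integrable. Both it and $G$ vanish on $\{\alpha=\beta\}$. Let $(t_1,t_2)$ be a component of $\{\alpha<\beta\}\cap(0,1)$. If $t_1>0$, then $G(t_1)=0\le G$, so $G'(t_1+)\ge0$. Likewise, $G(t_2)=0$ and $G'(t_2-)\le0$ if $t_2<1$. For any test function $\zeta\ge0$ on $(0,1)$, the boundary terms from integrating $\int_{t_1}^{t_2}G\ddot\zeta$ by parts twice are therefore nonnegative. Summing over the components proves (10). ∎

We can now prove the main theorem.

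**Theorem 1.** *Assume that $L=U'(\infty)-U'(0)$ is finite, and put*

$$
\Lambda_0=\frac12\max_{v\in\mathsf V}\,(d_v+\omega_v^2).
$$

*Then $\mathcal E_U$ is $\Lambda_0L$-semiconvex along every $\overline W_{\mathsf V,2}$-geodesic.*

*Proof.* We may assume $U'(0)=0$. Approximate $U'$ a.e. by smooth nondecreasing functions that vanish near $0$ and equal $L$ near $\infty$. The corresponding energies converge at every state. It thus suffices to treat $U$ as in Proposition 1, for which $t\mapsto\mathcal E_U(\mu_t)$ is continuous on $[0,1]$.

By Lemmas 3 and 4,

$$
\mathrm DJ^e_v\ge Q^e_v+\tfrac12\mathbf 1_{S^e_v}\gamma_v(s^e_v)^2,
$$

with equality on $S^e_v$. By convexity of $U$, the energy of a reservoir satisfies

$$
\mathrm D^2\big[\omega_vU(\gamma_v/\omega_v)\big]\ge U'(\gamma_v/\omega_v)\sum_{e\in\mathsf E(v)}\mathrm DJ^e_v .
$$

Adding (10) and using $U'\ge0$, we obtain

$$
\mathrm D^2\mathcal E_U(\mu_t)\ge\sum_v\sum_{e\in\mathsf E(v)}\theta^e_v\Big(Q^e_v+\tfrac12\mathbf 1_{S^e_v}\gamma_v(s^e_v)^2\Big), \tag{12}
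$$

where $\theta^e_v=U'(\gamma_v/\omega_v)-\mathbf 1_{S^e_v}U'(r^e_v)\in[-L,L]$.

Fix a node and drop its index. If $a=0$, it contributes nothing. Otherwise, the matrix $O=2\,a\otimes a/|a|^2-\mathrm{Id}$ is orthogonal. With $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, we get

$$
\sum_e\theta^eQ^e=\tfrac12\gamma|a|^2\;\theta\cdot O\mathbf 1\ \ge\ -\tfrac12Ld\,\gamma|a|^2 .
$$

Furthermore, $\theta^e<0$ requires $t\in S^e$ and $r^e>\gamma/\omega$. In that case $s^e=\gamma|a^e|/r^e<\omega|a^e|$. Hence

$$
\tfrac12\sum_e\theta^e\,\mathbf 1_{S^e}\gamma(s^e)^2\ \ge\ -\tfrac12L\omega^2\gamma|a|^2 .
$$

Inserting both estimates into (12) and using (2) gives $\mathrm D^2\mathcal E_U(\mu_t)\ge-\Lambda_0LW^2$. ∎

**Remark 1 (Gradient flows).** The distance $\overline W_{\mathsf V,2}$ metrizes narrow convergence. By (1), it controls the pairing with $C^1$ functions. Conversely, two narrowly close states split into parts with equal masses on every edge and node, and remainders of small mass $\eta$. The former can be joined cheaply inside the edges, and the latter with action at most $\eta\,\mathrm{diam}^2$. The state space is therefore compact, and $\mathcal E_U$ is lower semicontinuous. Under the assumption of Theorem 1, the theory of [1, Section 2.4] now applies. The local slope is a lower semicontinuous strong upper gradient, and minimizing movements converge along subsequences to curves of maximal slope.

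### 3.4 Density bounds and polytropic gases

To treat superlinear energies, we must show that mass does not pile up in front of a reservoir.

**Proposition 2.** *Let $e$ have length $\ell$, and put $c=1+\sqrt{1+\ell^2}$ and $d=\max_vd_v$. If $\rho^e_0$ and $\rho^e_1$ have densities at most $M$, then every $\rho^e_t$ has density at most*

$$
K=\max\Big\{\Big(2+\frac{dc}2\Big)M,\ \frac\ell2,\ \frac W\ell\Big\}.
$$

*Proof.* *Step 1.* Let $t_0\in S$ satisfy $J(t_0)>0$, and suppose that $[0,t_0]$ is a window. We claim that

$$
a_e(t_0)\le c/t_0 . \tag{13}
$$

Take $\zeta=(t/t_0)^c$ on $[0,t_0]$, and let it decrease affinely to zero on $[t_0,t_0+\delta]$. The exponent is suggested by the geodesic between point masses in [14]. For small $\delta$ and then small $\varepsilon>0$, inequality (5) applies to $\alpha+\varepsilon\zeta$ on $[0,t_0+\delta]$. On $(0,t_0)$, the terms of $N$ from the other edges do not increase, and

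$$
\frac{(J+\varepsilon\dot\zeta)^2}{\gamma+\varepsilon\zeta}\le\frac{J^2}\gamma+\varepsilon\frac{\dot\zeta^2}\zeta .
$$

On $(t_0,t_0+\delta)$, we differentiate as in (6). Dividing by $\varepsilon$ and letting first $\varepsilon$ and then $\delta$ tend to zero gives

$$
2a_e(t_0)\le\int_0^{t_0}\Big(\frac{\dot\zeta^2}{\zeta}+\frac{\ell^2\zeta}{t^2}\Big)dt=\frac{c^2+\ell^2}{(c-1)t_0}=\frac{2c}{t_0}.
$$

*Step 2.* Under the same assumptions, we show that $r(t_0)\le K$. On $(0,t_0]$, put

$$
x(t)=X(0,\alpha(t)),\qquad h(t)=tJ(t)-Kx(t).
$$

The function $\alpha$ is nondecreasing here, so the bound on $\rho_0$ gives $\mathrm Dx\ge J/M$. Where $h>0$, we have $J>0$ and $s=x/t<J/K$. Since $a_ea_f-\frac12a_f^2\le\frac12a_e^2$, we also have $Q\le\frac d2a_eJ$. Thus (8), (13) and $ts\le\ell$ give

$$
t\dot J\le\frac{dc}2J+\frac{\ell s}2\le\Big(\frac{dc}2+1\Big)J .
$$

It follows that $\mathrm Dh\le(2+dc/2-K/M)J\le0$ on every interval where $h>0$. The function $h$ has no upward jumps, and $\limsup_{t\downarrow0}h\le0$ by (2). Therefore $h\le0$, which is the claim.

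*Step 3.* Consider a visit of a label outside the null sets of Lemmas 2 and 4. Since $w$ is affine, it is at least $1/K$ on the visit if this holds at both endpoints. At an endpoint $t=0$ or $t=1$, we have $w\ge1/M$.

By symmetry, it remains to consider an exit through the tail at a time $\tau$, where $w=1/r(\tau)$ by (9). If the visit began at time $0$, then $[0,\tau]$ is a window and Step 2 applies. If it began at the head, then $s(\tau)\ge\ell$, so $r(\tau)\le W/\ell$ by (2). It cannot have begun at the tail, since its closure would be a window contradicting part 3 of Lemma 2.

Thus, for every $t$, we have $\partial_mX(t,\cdot)\ge1/K$ a.e. on $(\alpha(t),\beta(t))$. This gives $\rho_t\le K\,dx$. ∎

**Theorem 2.** *There is a constant $C$, depending only on the metric graph and the volumes, with the following property. Let $U'(0)>-\infty$ and $M\ge1$. Then $\mathcal E_U$ is $\Lambda_0(U'(CM)-U'(0))$-semiconvex along every $\overline W_{\mathsf V,2}$-geodesic whose endpoints have edge densities at most $M$.*

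*Proof.* The diameter is finite and $\gamma_v\le1$. By Proposition 2, we can choose $C$ so that all edge densities and all ratios $\gamma_v/\omega_v$ are at most $CM$ along the geodesic. Continue $U$ affinely beyond $CM$ and apply Theorem 1. ∎

## 4 Explicit illustrations

We conclude with geodesics that mark the limits of these results. Throughout, $p>1$ is arbitrary and $\ell_0=\min_e\ell^e$. We fix a node $v$ and parametrize the edges in $\mathsf E(v)$ by the distance $x$ from $v$.

### 4.1 Slow translations near a node

Consider solutions $\mu$ of (1) that depend on a small parameter $\delta>0$. We assume that all fluxes at nodes other than $v$ vanish. We also assume that all edge mass lies in the parts $\{x\le\ell_0/8\}$ of the edges at $v$, where it moves with constant velocities $u_e=O(\delta)$. For constants $c_e=O(\delta^{p-1})$, put

$$
A_e(t,x)=c_e+p|u_e|^{p-2}u_e\,x-(p-1)|u_e|^p\,t .
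$$

Given $\phi\in C^1([0,1])$ and a solution $\tilde\mu$ of (1) with the same endpoints as $\mu$, define

$$
\mathcal B(\tilde\mu)=\int_0^1\Big(\tilde{\mathcal K}_p+\dot\phi\,\tilde\gamma_v+\sum_{e\in\mathsf E(v)}\big(\phi(t)-A_e(t,0)\big)\tilde J^e_v\Big)dt .
$$

As in [5, 14], we certify optimality by Hamilton–Jacobi subsolutions.

**Lemma 5.** *For small $\delta$, we have $\mathcal B(\tilde\mu)\ge\mathcal B(\mu)$. Suppose that equality holds and that $\tilde\gamma_{v'}$ is constant for all $v'\neq v$. Then all edge mass of $\tilde\mu$ stays in the parts $\{x\le7\ell_0/8\}$ of the edges at $v$, and $\tilde j^e=u_e\tilde\rho^e$.*

*Proof.* Let $H$ be the Legendre transform of $|\cdot|^p$. The equation $\partial_t\varphi+H(\partial_x\varphi)=0$ is solved by the $A_e$, by constants, and by

$$
A^*=p\sigma^{p-1}(\ell_0/2-x)-(p-1)\sigma^pt .
$$

Let $\sigma$ be a large fixed multiple of $\delta$, and put $k=p\sigma^{p-1}\ell_0/4$. For small $\delta$ and $t\in[-1,2]$, the function $\max\{\min\{A_e,A^*\},-k\}$ equals $A_e$ for $|x|\le\ell_0/5$ and equals $-k$ for $x\ge4\ell_0/5$. Mollify it with a symmetric kernel of small support. By Jensen's inequality, the result is a smooth subsolution $\varphi^e$. It equals $A_e$ on $[0,\ell_0/8]$ and $-k$ for $x\ge7\ell_0/8$.

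Assign the potential $\phi$ to $v$, and $-k$ to all other nodes and edges. Testing (1) with these potentials gives, with $\tilde u=d\tilde j/d\tilde\rho$,

$$
\mathcal B(\tilde\mu)=B_0+\sum_e\int_0^1\!\!\int\big(|\tilde u|^p-\tilde u\,\partial_x\varphi^e-\partial_t\varphi^e\big)\,d\tilde\rho^e_t\,dt, \tag{14}
$$

where $B_0$ is determined by the potentials and the endpoints. The integrand is nonnegative and vanishes for $\mu$. This proves the inequality.

In the case of equality, $\tilde u=0$ on the parts $\{x>7\ell_0/8\}$ and on the other edges. If the other reservoirs are constant, testing (1) with a cutoff shows that no edge mass appears there. We may then use in (14) potentials that equal $A_e$ up to $x=15\ell_0/16$ and $-k$ from $x=\ell_0$ on, without changing $B_0$. The new integrand is nonnegative on the support of $\tilde\rho^e_t$ and vanishes only for $\tilde u=u_e$. ∎

### 4.2 Separately charged fluxes

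Write $d=d_v$ and $\omega=\omega_v$.

**Proposition 3.** *Let $g\in(0,1]$, and let $r_e,b_e>0$ for $e\in\mathsf E(v)$. Assume $\sum_eb_e^p=1$ and put $b=\sum_eb_e$. For small $\delta$, there are two states joined by a unique $\overline W_{\mathsf V,p}$-geodesic, with edge densities at most $2\max_er_e$ and length $W$, such that the following holds. For $U\in C^2(0,\infty)$, the quotient $W^{-2}\frac{d^2}{dt^2}\mathcal E_U(\mu_t)$ converges as $\delta\to0$, uniformly in $t$, to*

$$
g^{1-2/p}\bigg[\frac{gb^2}{\omega}U''\Big(\frac g\omega\Big)+\sum_e\Big(U'\Big(\frac g\omega\Big)-U'(r_e)\Big)\Big(b_eb+\frac{(gb_e/r_e)^p-1}{p\,b_e^{p-2}}\Big)\bigg]. \tag{15}
$$

*Proof.* Put $s_e=\delta gb_e/r_e$ and solve

$$
p\,a_e^{p-2}\dot a_e=s_e^p-\sum_fa_f^p,\qquad\dot\gamma=\gamma\sum_fa_f,\qquad a_e(1)=\delta b_e,\quad\gamma(1)=g .
$$

For small $\delta$, the solution exists on $[0,1]$, and $a_e/\delta\to b_e$ and $\gamma\to g$ uniformly. Let $\gamma_v=\gamma$, $J^e_v=\gamma a_e$ and

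$$
\rho^e_t(x)=J^e_v(t+x/s_e)/s_e\qquad\text{for }0<x<s_e(1-t),
$$

with velocity $u_e=-s_e$. The remaining mass $1-g$ rests in another reservoir. This curve solves (1).

Define $\phi$ by $\dot\phi=-(p-1)\sum_fa_f^p$ and $\phi(1)=0$. By the equation for $a_e$, we can choose $c_e=O(\delta^{p-1})$ such that $\phi-A_e(\cdot,0)=pa_e^{p-1}$. Young's inequality gives

$$
pa_e^{p-1}\tilde J^e_v-(p-1)a_e^p\,\tilde\gamma_v\le|\tilde J^e_v|^p/\tilde\gamma_v^{p-1},
$$

with equality exactly when $\tilde J^e_v=a_e\tilde\gamma_v$. The action of any competitor is therefore at least $\mathcal B(\tilde\mu)\ge\mathcal B(\mu)$, and $\mathcal B(\mu)$ is the action of $\mu$. For a minimizer, we must have $\tilde J^e_v=a_e\tilde\gamma_v$, no flux at other nodes, and $\tilde j^e=-s_e\tilde\rho^e$. These relations determine the curve, so $\mu$ is the unique geodesic.

The energy of the edge $e$ is $s_e\int_t^1U(J^e_v(t')/s_e)\,dt'$. Hence

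$$
\frac{d^2}{dt^2}\mathcal E_U(\mu_t)=\frac{\dot\gamma^2}\omega U''\Big(\frac\gamma\omega\Big)+\sum_e\Big(U'\Big(\frac\gamma\omega\Big)-U'\Big(\frac{J^e_v}{s_e}\Big)\Big)\dot J^e_v .
$$

We have $J^e_v/s_e\to r_e$ and $\dot J^e_v=\gamma(a_e\sum_fa_f+\dot a_e)$. The edges contribute $O(\delta^{p+1})$ to the action, so $W^p/\delta^p\to g$. This gives (15). ∎

**Theorem 3.** *The following statements hold on every network, for every $\kappa>1$.*

1. *The constant $\Lambda_0$ in Theorem 1 cannot be replaced by a smaller one.*
2. *For $U(z)=z^\kappa$, the order $M^{\kappa-1}$ in Theorem 2 is optimal as $M\to\infty$.*
3. *For $U(z)=z\log z$, the energy is not semiconvex on bounded densities for $\overline W_{\mathsf V,2}$.*
4. *For $U(z)=z^\kappa$, the energy is not semiconvex on bounded densities for $\overline W_{\mathsf V,p}$ if $1<p<2$, or if $p>2$ and some node has degree at least two.*

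*Proof.* For $p=2$, $b_e=d^{-1/2}$ and $r_e=r$, the limit (15) equals

$$
\frac{dg}\omega U''\Big(\frac g\omega\Big)+\frac12\Big(d+\frac{g^2}{r^2}\Big)\Big(U'\Big(\frac g\omega\Big)-U'(r)\Big).
$$

For 1, take $g=1$, $r>1/\omega$, and a smooth convex $U$ with $U'=0$ near $[0,1/\omega]$ and $U'=1$ on $[r,\infty)$. The limit is $-\frac12(d+r^{-2})$. Now let $r\downarrow1/\omega$ at a node that attains the maximum in $\Lambda_0$. For 2, take $g=1$ and $r=M/2$. For 3, fix $r$ and let $g\to0$, so that the limit tends to $-\infty$.

For 4 with $p<2$, take $b_e=d^{-1/p}$ and $r_e=1$, and let $g\to0$. The bracket in (15) tends to $-\kappa d^{2-2/p}(1-1/p)<0$, while the prefactor diverges. For $p>2$, choose $v$ with $d\ge2$ and take $g=1$. Put $r_{e_1}=1/(2\omega)$ on one edge and $r_e=1/\omega$ on the others. Then (15) tends to $-\infty$ as $b_{e_1}\to0$. ∎

Since these geodesics are unique, the conclusions persist if semiconvexity is only required along some geodesic. The failure in 3 comes from an almost empty reservoir. It parallels the failure of entropy convexity for the Hellinger–Kantorovich distance [11].

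### 4.3 Net flux

The last example is a rescaled version of [6, Example 4.1].

**Theorem 4.** *If some node has degree at least three and $U$ is not linear, then $\mathcal E_U$ is not semiconvex on bounded densities for any $W_{\mathsf V,p}$ with $p>1$.*

*Proof.* Choose $r>0$ with $U(2r)>2U(r)$, and three edges $e_1,e_2,e_3$ at $v$. Let $\mu_0$ have density $r$ on $[0,\delta]$ in both $e_1$ and $e_2$. Let $\mu_1$ have density $2r$ on $[\delta,2\delta]$ in $e_3$. In both states, the remaining mass lies in one reservoir other than $v$.

Join the states by translation, with $u_{e_3}=2\delta$, with $u_e=-2\delta$ on the other edges at $v$, and with constant reservoirs. Take $c_e=0$ and $\phi=A_e(\cdot,0)$, which does not depend on $e$. Since $\dot\phi<0$, the action of any competitor is at least $\mathcal B(\tilde\mu)$, with equality for the translation. By Lemma 5, every geodesic has constant reservoirs and velocities $u_e$.

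Consider the distance from $v$, counted positively on $e_3$ and negatively on the other edges. Its distribution under the edge mass is translated at speed $2\delta$. Thus $\mu_{1/2}$ has density $2r$ on $[0,\delta]$ in $e_3$, and

$$
\mathcal E_U(\mu_{1/2})-\tfrac12\mathcal E_U(\mu_0)-\tfrac12\mathcal E_U(\mu_1)=\tfrac\delta2\big(U(2r)-2U(r)\big).
$$

On the other hand, $W_{\mathsf V,p}(\mu_0,\mu_1)^2=O(\delta^{2+2/p})$. Letting $\delta\to0$ proves the claim. ∎

**Remark 2.** The gas model ISO3 is associated with the exponent $p=3$, see [4, 7]. Theorem 3 excludes a quadratic convexity defect for this exponent, but leaves open whether a weaker superlinear modulus holds. We also do not address whether Theorem 1 can be strengthened to an evolution variational inequality.
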